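# Exact MLE computation in TBM: a sharp threshold for first-order methods

Claude

*Autonomous unpublished manuscript*

This note determines when first-order methods can compute the exact MLE in the Gaussian tensor block model (TBM). The order and the numbers of clusters are fixed, and all cluster sizes are of order $p$. The signal is at the scale where an oracle misclassifies a fraction $p^{-a_k+o(1)}$ of mode $k$, with $0<a_1\le\dots\le a_K$. Exact recovery of the true clusters has its threshold at $a_1=1$. We show that the threshold for computing the MLE is the much lower line

$$2a_1+4a_2=3 .$$

Above this line, a corrected Lloyd algorithm returns the global MLE in $O(\log p)$ sweeps from any warm start (Theorem 1), although the MLE may misclassify $p^{0.99}$ nodes. A warm start is available in polynomial time for every matrix model and for almost every core of higher order.

Below the line, every algorithm that reads the data through tensor–vector products needs polynomially many of them, even if it knows the true parameters (Theorem 2). This lower bound assumes that the first two modes have two clusters each and that the core is not additive in these modes. It uses no complexity conjecture.

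## 1 Preliminary

Consider the TBM

$$\mathcal Y=\mathcal S^*\times_1\boldsymbol M_1^*\times_2\cdots\times_K\boldsymbol M_K^*+\mathcal E,$$

where $\mathcal E$ has i.i.d. standard Gaussian entries and $\boldsymbol M_k^*$ is the membership matrix of $z_k^*:[p_k]\to[r_k]$. The integers $K,r_k\ge2$ are fixed, and each cluster size divided by $p$ has a positive limit. We take $\mathcal S^*=\sqrt{p^{1-K}\log p}\,\mathcal S_0$, where $\mathcal S_0$ is fixed and has distinct slices in every mode.

For $\omega=(z_1,\dots,z_K,\mathcal S)$ with mean tensor $\mathcal X(\omega)$, let
$$L(\omega)=\langle\mathcal Y,\mathcal X(\omega)\rangle-\tfrac12\|\mathcal X(\omega)\|_F^2 .$$
The MLE $\hat\omega$ maximizes $L$. Its partitions are almost surely unique, because different partitions give different projections of $\mathcal Y$. Errors are counted after aligning labels with the truth.

A *node* $v$ is an index in some mode, and $\mathcal Y_v$ is its slice. Let $\boldsymbol C_b(\omega)$ be the mean slice of a node in that mode with label $b$. The *score* of $b$ is
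$$s_v(b;\omega)=\langle\mathcal Y_v,\boldsymbol C_b(\omega)\rangle-\tfrac12\|\boldsymbol C_b(\omega)\|_F^2 .$$
The *margin* of $v$ is the difference of its two best scores. *Oracle* scores are those at the true parameters. Define
$$a_k=\lim_{p\to\infty}\ \min_{b\ne b'\in[r_k]}\frac{\|\boldsymbol C^*_b-\boldsymbol C^*_{b'}\|_F^2}{8\log p},\qquad \kappa=\frac32-a_1-2a_2,$$
with the modes ordered so that $a_1\le\dots\le a_K$.

We call the nodes of mode 1 *rows* and all other nodes *outer*. Write $\zeta=(z,\mathcal S)$ with $z=(z_2,\dots,z_K)$. Let $z_1(\zeta)$ give each row its best label, with ties going to the smallest label. Scores at $\zeta$ mean scores at $(z_1(\zeta),\zeta)$. Put
$$F(\zeta)=L(z_1(\zeta),\zeta),\qquad R(\zeta,\zeta')=F(\zeta')-L(z_1(\zeta),\zeta')\ge0 .$$
Thus $R$ is the gain from letting the rows respond to a move from $\zeta$ to $\zeta'$. We write $\zeta^{v\to b}$ for $\zeta$ with $v$ relabeled as $b$.

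A *sweep* from $\zeta$ has three steps.

1. Set $z_1=z_1(\zeta)$.
2. Simultaneously give every outer node $v$ a label maximizing $s_v(b;\zeta)+\hat\theta_v(b)$.
3. Replace $\mathcal S$ by the block means under the new labels.

A *plain* sweep uses $\hat\theta=0$. A *corrected* sweep picks any one node $v^\circ$ in each outer cluster and uses $\hat\theta_v(b)=R(\zeta,\zeta^{v^\circ\to b})$ for all $v$ in that cluster.

A *contraction* multiplies $\mathcal Y$ by chosen vectors in all modes but one and returns the resulting vector. A sweep needs $O(1)$ contractions. So does one step of power iteration, higher-order orthogonal iteration, gradient descent on the factors, or approximate message passing.

**Notation.** We write $A\preceq B$ or $A=\tilde O(B)$ if $|A|\le p^{o(1)}B$, with a deterministic factor that is uniform over the objects being quantified. We write $A\simeq B$ if $A>0$ and $A\preceq B\preceq A$. The constant $c>0$ may change between lines, and $\eta>0$ is a sufficiently small constant. "W.h.p." means with probability tending to 1.

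For $\zeta,\zeta'$, let $h$ be the number of differing labels, let $d_S=p^K\|\mathcal S-\mathcal S'\|_F^2$, and let $d=h+d_S$.

Sections 2 and 3 use only lower bounds on the $a_k$. In the proofs we therefore replace $a_1$ by $\min(a_1,1/2)$ and $a_2$ by $\min(a_2,1)$. This preserves the sign of $\kappa$ and changes nothing if $\kappa>0$. Set
$$\rho=p^{-a_1},\quad m=p^{1-a_2},\quad \sigma=\rho^{1/2}p^{-1/4},\quad n_*=\min(p^\kappa,m\rho),\quad n_0=\max(1,p^\eta n_*),$$
$$q(n)=n+\sigma\sqrt{pn},\qquad \varepsilon(n)=\sqrt{n/p}+\min(\rho,\sigma\sqrt n).$$
Then $(m\sigma)^2=p^\kappa$, $p^{-1/2}\le\sigma\le\rho$ and $m^2/p\le n_*$. For $n_0\le n\le p^{1-\eta}$, substitution gives
$$m\rho\le q(n),\qquad \sqrt{\frac{q(n)}p}+\frac{q(n)}{\sqrt{np}}+\frac{\rho n}{q(n)}\lesssim\varepsilon(n)\le p^{-c}\min\Big(1,\frac nm\Big).\tag{1}$$

## 2 Likelihood near the MLE

We show that, near the MLE, $F$ is almost additive in the outer labels. For a box $B$ of indices, $\mathcal E(B)$ denotes the sum of the noise over $B$.

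**Lemma 1** (Noise on boxes)**.** W.h.p. the following holds. Let $\zeta$ have at most $n\le p/\log p$ outer errors. Let each side of $B=I_1\times\dots\times I_K$ be either a cluster of $(z_1(\zeta),z)$ or an arbitrary *free* set of size at most $f$, with at least one free side. Put $N=0$ if $I_1$ is free. Otherwise suppose that $z_1(\zeta)$ has $N\le p/\log p$ errors. Let $B^*$ be $B$ with the clusters replaced by the true ones. Then
$$|\mathcal E(B^*)|\preceq\sqrt{|B|f},\qquad |\mathcal E(B)-\mathcal E(B^*)|\preceq\sqrt{|B|(n+f)(n+N)/p}.$$

*Proof of Lemma 1.* The first bound is a Gaussian union bound over $p^{O(f)}$ boxes.

Suppose $I_1$ is a cluster. Replacing it by the true cluster adds or removes $O(1)$ boxes $B'=A\times I_2\times\dots\times I_K$, where $A$ is the set of rows with a given true label and a given wrong label. We have $|B'|\lesssim|B|N/p$.

Fix $z$, and let $\Pi$ average each row over the blocks of $z$. Given $\Pi\mathcal E$, the set $A$ is cut out of a true cluster by $O(1)$ halfspaces in bounded dimension. It therefore takes $p^{O(1)}$ values as $\mathcal S$ varies. Since $(I-\Pi)\mathcal E$ is independent of $\Pi\mathcal E$, a union bound over $z$, $A$ and the free sets bounds its sum over $B'$ by $\tilde O(\sqrt{|B'|(n+f)})$.

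Next split the free sets so that the outer part of $B'$ lies in one block of $z$, and let $B''$ be $A$ times that block. The sum of $\Pi\mathcal E$ over $B'$ is $\mathcal E(B'')|B'|/|B''|$. A union bound over all boxes gives $|\mathcal E(B'')|\lesssim\sqrt{p|B''|}$. Since $|B'|/|B''|\lesssim f/p$, this sum is $O(\sqrt{|B'|f})$.

Finally, expand the outer clusters into true clusters and error sets. Each resulting box other than $B^*$ has volume $O(|B|n/p)$ and ranges over $p^{O(n+f)}$ possibilities. One more union bound finishes the proof. □

**Lemma 2** (Polynomial error of the MLE and of the sweeps)**.** There are $\epsilon_0>0$ and $1\le\Lambda_0=p^{o(1)}$ with the following property. Let $\mathcal N$ contain those $\zeta$ with at most $2\Lambda_0m$ outer errors and $p^K\|\mathcal S-\mathcal S^*\|_F^2\le p^{1-a_1/3}$. Let $\mathcal N_0\subset\mathcal N$ contain those with at most $\Lambda_0m$ outer errors. Then w.h.p.:

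(a) At every $\zeta\in\mathcal N$, all scores are within 1 of the oracle scores, except at $\tilde O(m^2/p)$ rows and $\tilde O(m\rho)$ outer nodes. Moreover, $z_1(\zeta)$ has at most $\Lambda_0p\rho$ errors.

(b) From any labels with at most $\epsilon_0p$ errors per mode, together with their block means, $\lceil\log p\rceil$ plain sweeps lead into $\mathcal N_0$. Any sweep with $0\le\hat\theta\le1$ maps $\mathcal N_0$ into itself.

(c) The MLE satisfies $\hat\zeta\in\mathcal N_0$.

*Proof of Lemma 2.* We use the following fact (Han et al., 2022b, Lemma E.5). W.h.p., $\langle\mathcal E,\mathcal T\rangle\lesssim\sqrt p\,\|\mathcal T\|_F$ for all $\mathcal T$ of Tucker rank at most $(2r_1,\dots,2r_K)$.

Suppose every mode has at most $n$ errors, where $1\le n\le\epsilon_0p$. By a union bound over labels, the block means satisfy $p^K\|\mathcal S-\mathcal S^*\|_F^2\lesssim n\log p$. Hence $\|\boldsymbol C_b-\boldsymbol C_b^*\|_F^2\lesssim(n/p)\log p$. A score then differs from its oracle value by $O(\sqrt{\epsilon_0}\log p)$ plus a noise term. By the fact above, the squares of the noise terms sum to $O(n\log p)$.

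For small $c$, at most $p^{1-a_1/2}$ nodes have a true label that fails to win the oracle comparison by $c\log p$. For small $\epsilon_0$, an update therefore leaves at most $p^{1-a_1/2}+O(n/\log p)$ errors. After $o(\log p)$ sweeps there are $O(p^{1-a_1/2})$ errors, and the core satisfies the bound in $\mathcal N$.

Now let $\zeta$ have such a core and $n\lesssim p^{1-a_1/2}$ outer errors. Up to $o(1)$, a score differs from its oracle value only through noise differences $\mathcal E(B)-\mathcal E(B^*)$, with coefficients $\tilde O(p^{(1-K)/2})$. Let $I$ be the nodes of one mode where the deviation exceeds 1, for a given label and sign. Lemma 1 gives
$$|I|\preceq\sqrt{|I|(n+|I|)(n+N)/p}.$$
For rows we take $N=0$ and obtain $|I|\preceq n^2/p$. In mode $k$, only $\tilde O(p^{1-a_k})$ nodes fail to win the oracle comparison by 4. So $z_1(\zeta)$ has $N\preceq p\rho$ errors. For outer nodes we then obtain $|I|\preceq n(n+N)/p$. A sweep thus leaves $\tilde O(m)+p^{-c}n$ outer errors. This proves (a) and (b).

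For (c), we first recover the polynomial bound of Hu (n.d., Lemma 4). The fact above gives $\|\mathcal X(\hat\omega)-\mathcal X^*\|_F^2\lesssim p$. In each mode, all but $O(p/\log p)$ fitted slices are therefore closer to their true slices than half the minimal separation. Such nodes from different true clusters have different fitted labels. There are only $r_k$ labels, so the MLE has $O(p/\log p)$ errors. It is a fixed point of the plain sweep, and (b) applies. □

We record a consequence of Lemma 1. For $\zeta,\zeta'\in\mathcal N$, put $u_i=\max_b|s_i(b;\zeta')-s_i(b;\zeta)|$. Split a set $I$ of rows by the maximizing label and its sign, and treat the changes of core and of labels separately. This gives
$$\sum_{i\in I}u_i\preceq\sqrt{d/p}\,\sqrt{|I|\,(|I|+h+m^2/p)}.\tag{2}$$
In particular, once $t$ exceeds a suitable $p^{o(1)}$, at most $\tilde O((h+m^2/p)/t^2)$ rows have $u_i>t\sqrt{d/p}$.

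Let $\Omega$ be the deterministic set of $(z_1,\zeta)$ with $\zeta\in\mathcal N$ and at most $2\Lambda_0p\rho$ row errors. Let $V_v(b)$ be the maximum of $L$ over configurations in $\Omega$ that give $v$ label $b$. Let $\Gamma_v$ be the difference of the two largest values of $V_v$. On the event of Lemma 2, $\Gamma_v$ is at most the margin of $v$ at the MLE. For outer $v$ and $b\ne\hat z(v)$, it is also at most $F(\hat\zeta)-F(\hat\zeta^{v\to b})$.

**Lemma 3** (Few near ties)**.** W.h.p., for all $\delta\in[0,1]$, at most $\tilde O(p\rho\delta)$ rows and $\tilde O(m\delta)$ outer nodes have $\Gamma_v\le\delta$. Consequently, $\sum_{v\in D}\Gamma_v\succeq|D|^2/m$ for every set $D$ of at most $4\Lambda_0m$ outer nodes.

*Proof of Lemma 3.* Let $a$ be the true label of $v$. If $\Gamma_v\le\delta$, there are $b\ne a$ and $b'\ne b$ such that
$$|V_v(b)-V_v(b')|\le\delta\quad\text{and}\quad V_v(b)\ge V_v(a)-1.$$
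On $\Omega$, every mean slice is within $o(1)$ of the true one. Thus, as $\mathcal E_v$ moves along $\boldsymbol C_b^*-\boldsymbol C_{b'}^*$, the difference $V_v(b)-V_v(b')$ increases at rate $\asymp\sqrt{\log p}$. All differences of $V_v$ are $O(\sqrt{\log p})$-Lipschitz.

On each such line, the displayed event lies in an interval of length $O(\delta)$. If it is nonempty, $V_v(b)\ge V_v(a)-2$ holds on a neighboring interval of length $\asymp1/\sqrt{\log p}$. Shifts of that length change the Gaussian density by a factor $p^{o(1)}$, except where the density is below $p^{-10}$. Hence the displayed event has probability
$$\preceq\delta\big[\mathbb P(V_v(b)\ge V_v(a)-2)+p^{-9}\big]\preceq\delta\big[\mathbb P(V_v(b)>V_v(a))+p^{-9}\big].$$
The last step uses a second such shift, along $\boldsymbol C_b^*-\boldsymbol C_a^*$.

If $V_v(b)>V_v(a)$, the maximizer over $\Omega$ misclassifies $v$. The definition of $\Omega$ therefore bounds the expected counts as claimed. Apply Markov's inequality at dyadic $\delta\ge p^{-2}$, and note that w.h.p. no $\Gamma_v$ is below $p^{-2}$. □

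**Lemma 4** (Mean response of the rows)**.** Let $\zeta,\zeta'\in\mathcal N$ be deterministic, with labels differing on the set $D$. Then
$$\mathbb ER(\zeta,\zeta')=\sum_{v\in D}\theta_v(z'(v))+\theta_S(\mathcal S')+\tilde O\big(\rho(1+d)^{3/2}/\sqrt p\big).$$
The functions $\theta_v,\theta_S$ are determined by $\zeta$ and the true parameters. They satisfy $0\le\theta_v\preceq\rho$ and $0\le\theta_S\preceq\rho d_S$. Moreover, $\theta_v$ depends on $v$ only through its mode and its label $z(v)$.

*Proof of Lemma 4.* Fix a row $i$ and put $u=\sqrt{(1+d)/p}$. With $\Pi$ as in Lemma 1, the scores $s(b)=s_i(b;\zeta)$ are affine in $\xi=\Pi\mathcal E_i$, a standard Gaussian vector of bounded dimension.

The slice $\Delta_b=\boldsymbol C_b(z',\mathcal S')-\boldsymbol C_b(z,\mathcal S')$ is supported on a fraction $O(h/p)$ of the entries. So $\|\Delta_b\|\preceq u$ and $\|\Pi\Delta_b\|\preceq u^2$. The score increments from $\zeta$ to $\zeta'$ are therefore $U_b+\tilde O(u^2)$, where
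$$U_b=\phi_b(\xi)+\langle\mathcal E',\Delta_b\rangle .$$
Here $\mathcal E'$ is standard Gaussian and independent of $\xi$. The affine function $\phi_b$ is the increment from $(z,\mathcal S)$ to $(z,\mathcal S')$, and its coefficients are $\tilde O(u)$. After discarding events of probability $p^{-C}$ with $C$ large, we have $\|\xi\|\lesssim\sqrt{\log p}$ and $U_b\preceq u$.

The row contributes to $R$ only if its two best scores are within $\tilde O(u)$. This forces $\|\xi\|^2\ge(2a_1-o(1))\log p$, where the density is $\tilde O(\rho)$. The event thus has probability $\tilde O(\rho u)$, and dropping the terms $\tilde O(u^2)$ costs $\tilde O(\rho u^3)$ in the mean.

If the three best scores are that close, then three centers at mutual distances $\asymp\sqrt{\log p}$ are almost equidistant from a point at distance $O(\sqrt{\log p})$. They form a triangle whose angles are bounded below. This event has probability $\tilde O(\rho u^2)$ and again costs $\tilde O(\rho u^3)$.

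Otherwise, with $b$ best and $b'$ second, the row contributes $(U_{b'}-U_b-s(b)+s(b'))_+$. Integrate along the normal to the face $H_{bb'}$ on which both labels are best. Over the relevant distance, the density changes by a factor $1+\tilde O(u)$ and $\phi$ changes by $\tilde O(u^2)$. Adding the two sides of each face, the mean contribution is
$$\sum_{b<b'}\int_{H_{bb'}}\frac{(\phi_b-\phi_{b'})^2+\|\Delta_b-\Delta_{b'}\|^2}{2\|\boldsymbol C_b(\zeta)-\boldsymbol C_{b'}(\zeta)\|}+\tilde O(\rho u^3).$$
The integrals use Gaussian surface measure, whose total mass on the faces is $\tilde O(\rho)$.

Up to $\tilde O(u^3)$, the quantity $\|\Delta_b-\Delta_{b'}\|^2$ is the sum of its values for the single moves $\zeta\to\zeta^{v\to z'(v)}$. Each of these values is $\tilde O(1/p)$ and depends on $v$ only through its mode and its old and new labels. Summing over rows proves the lemma. □

We need to apply Lemma 4 at the data-dependent point $\hat\zeta$. A union bound over all of $\mathcal N$ is too costly, so we use the following substitute.

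**Lemma 5** (Concentration after a stable selection)**.** Let $X=(X_1,\dots,X_{p_1})$ have independent coordinates, and let $\jmath$ map an event $\mathcal G$ to a finite set. Suppose that, for each $x\in\mathcal G$, the map $\jmath$ takes at most $e^H$ values on the points of $\mathcal G$ that differ from $x$ in at most $2q$ coordinates, where $q\ge32H\ge32$. For each value $j$, let $\Psi_j=\sum_i\psi_{j,i}(X_i)$ have mean $\mu_j$, with $0\le\psi_{j,i}\le b$. Then
$$\mathbb P\big(\mathcal G,\ |\Psi_\jmath-\mu_\jmath|>2bq+16\mu_\jmath H/q\big)\lesssim e^{-H}\log p .$$

*Proof of Lemma 5.* Fix an integer $l\ge0$ and put $\Delta=2^l(2bq+16\mu_jH/q)$. Let $A_j$ be the part of $\mathcal G$ where $\jmath=j$ and $\Delta\le\Psi_j-\mu_j\le2\Delta$. Let $A_j^+$ be its Hamming neighborhood of radius $q$.

Put $\psi_i^\circ=\psi_{j,i}-\mathbb E\psi_{j,i}$ and $\lambda=q/(2\mu_j+4\Delta)\le1/(8b)$. Let $\mathbb P'$ have density $\prod_i(1-\lambda\psi_i^\circ)$ with respect to $\mathbb P$. The coordinatewise maximal coupling changes coordinate $i$ with conditional probability $\lambda(\psi_i^\circ)_+$. On $A_j$ these probabilities sum to at most $q/2$, so $\mathbb P'(A_j^+)\ge\mathbb P(A_j)/2$.

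On $A_j^+$ we have $\sum_i\psi_i^\circ\ge\Delta/2$, so the density there is at most $e^{-\lambda\Delta/2}\le e^{-2H}$. Each point lies in at most $e^H$ of the sets $A_j^+$. Therefore $\sum_j\mathbb P(A_j)\le2e^{-H}$. The lower tail follows by changing the sign of $\psi_i^\circ$. Only $O(\log p)$ values of $l$ occur. □

For a base point $\zeta$, define
$$G_v(b)=s_v(b;\zeta)-s_v(z(v);\zeta)+\theta_v(b),\qquad \Phi(\mathcal S')=L(z_1(\zeta),z,\mathcal S')-F(\zeta)+\theta_S(\mathcal S').$$

**Lemma 6** (Likelihood perturbation near the MLE)**.** W.h.p. the following hold for all $n\in[n_0,p^{1-\eta}]$ and all points of $\mathcal N$ whose labels differ from $\hat z$ at no more than $n$ nodes:
$$R(\zeta,\zeta')\preceq(n+d_S)(\rho+\varepsilon(n)),\tag{3}$$
$$F(\zeta')-F(\zeta)=\sum_{v\in D}G_v(z'(v))+\Phi(\mathcal S')+\tilde O\Big((n+d_S)\big(\varepsilon(n)+\sqrt{d_S/p}\big)\Big),\tag{4}$$
$$|R(\zeta,\zeta^{v\to b})-\theta_v(b)|\preceq n/\sqrt p+\sigma\sqrt n.\tag{5}$$
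At the base point $\hat\zeta$, for $b\ne\hat z(v)$,
$$G_v(b)\le-\Gamma_v+\tilde O(\varepsilon(n)),\qquad \Phi(\mathcal S')\le-c\,d_S.\tag{6}$$
Finally, every $\zeta\in\mathcal N$ at distance $d\ge2n_0$ from $\hat\zeta$ satisfies
$$F(\hat\zeta)-F(\zeta)\succeq\min(d^2/m,\,d).\tag{7}$$

*Proof of Lemma 6.* Let $\mathcal G$ be the event of Lemmas 1–3. Write $\mathbb ER$ for the deterministic function in Lemma 4. The key estimate at radius $n$ is
$$|R(\zeta,\zeta')-\mathbb ER(\zeta,\zeta')|\preceq q(n)\sqrt{(1+d)/p}+\rho(1+d)\,n/q(n).\tag{8}$$

*Step 1: consequences of (8).* Lemma 4 and (1) give (3) and (5).

For (4), hold the rows at $z_1(\zeta)$. Compare the change of $L$ with the sum of the changes made by the core alone and by each $v\in D$ alone. The difference is a sum over $O(1)$ boxes of two kinds.

* Boxes with one side inside $D$ have coefficients $\tilde O(p^{(1-K)/2}\sqrt{d_S/p})$.
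* Boxes with at least two sides inside $D$ have coefficients $\tilde O(p^{(1-K)/2})$.

Lemma 1 gives $|\mathcal E(B)|\preceq\sqrt{|B|(n+m\rho)}$ for these boxes. The signal terms total $\tilde O(n\sqrt{d_S/p}+n^2/p)$. The difference is therefore $\tilde O(\sqrt{n(n+d_S)q(n)/p})$. Adding $R$ and using (1), (8) and Lemma 4 gives (4).

Since $R\ge0$ and $\theta_v\preceq\rho$, the bound (5) implies $\theta_v(b)-R(\hat\zeta,\hat\zeta^{v\to b})\le\tilde O(\min(\rho,\sigma\sqrt n))$. Indeed, $n/\sqrt p>\sigma\sqrt n$ only when $\sigma\sqrt n>\rho$. This gives the first part of (6). The second part holds because $\hat{\mathcal S}$ consists of block means and $\theta_S\preceq\rho d_S$.

Combine (1), (4), (6) and Lemma 3. For $n/2<h\le n$ we obtain
$$F(\hat\zeta)-F(\zeta)\ge h^2/(\Lambda_1m)+c_1d_S.\tag{9}$$
Here $c_1>0$ is a constant, and $\Lambda_1=p^{o(1)}$ is fixed by Lemma 3 alone.

*Step 2: proof of (8).* We use downward induction over $n=2^ln_0$. Let $\mathcal G_n\subset\mathcal G$ be the event that (9) holds whenever $h>n$. For $n\ge4\Lambda_0m$ this is all of $\mathcal G$.

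Take two data sets in $\mathcal G_n$ that differ in at most $2q(n)\log^2p$ rows. Suppose their MLEs differ at $h>n$ outer nodes. Each MLE is optimal for its own data, and $F$ is a sum over rows. By (2) and (1), the loss from using one MLE on the other data set is at most
$$\tilde O\big(q(h)\sqrt{d/p}\big)\preceq(h+d_S)\,\varepsilon(h).$$
This contradicts (9). Hence $\jmath=\hat z$ satisfies the hypothesis of Lemma 5 on $\mathcal G_n$, with $q=q(n)\log^2p$ and $H=Cn\log p$.

Describe $z$ and $z'$ by lists of at most $n$ changes to $\hat z$. Place the cores in grid cells of diameter $p^{-C'}$, with $C'$ large. There are $p^{O(n)}$ such descriptions. For each one, truncate the row contributions to $R$ at $b=p^{o(1)}\sqrt{(1+d)/p}$, and apply Lemma 5 to their upper and lower envelopes over the cells.

Truncation and the envelopes change the mean negligibly. Indeed, the score increments are Gaussian, and with overwhelming probability a row's best label is constant on a cell. By (2), truncation changes the sum by $\tilde O(n\sqrt{(1+d)/p})$. The mean is $\tilde O(\rho(1+d))$.

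For large $C$, a union bound gives (8) on $\mathcal G_n$ outside probability $p^{-10}$. Step 1 then yields $\mathcal G_{n/2}$, with the same $\Lambda_1$ and $c_1$. This completes the induction.

Finally, (7) follows from (9) if $h\ge n_0$. Otherwise $d_S\ge d/2\ge n_0$, and it follows from (4) and (6). □

**Remark 1.** Hu (n.d.) bounds the change of the signal caused by moving away from the true labels. Lemma 6 bounds the change of the noisy likelihood caused by moving away from the MLE itself. Lemma 3 adapts the isolation argument of Mulmuley et al. (1987) and Beier and Vöcking (2006). Lemma 5 is in the spirit of the principle that stable selection preserves concentration (Dwork et al., 2015).

## 3 MLE computation above the threshold

We show that corrected sweeps reach the global optimum when $\kappa<0$.

**Theorem 1** (Exact MLE by corrected Lloyd sweeps)**.** Consider the TBM of Section 1 with $2a_1+4a_2>3$. W.h.p. the following holds for all initial labels with at most $\epsilon_0p$ errors per mode. Starting from their block means, $\lceil\log p\rceil$ plain sweeps followed by $\lceil\log p\rceil$ corrected sweeps return exactly the MLE. The cost is $O(\log p)$ contractions and $O(p^K\log p)$ arithmetic operations.

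*Proof of Theorem 1.* Here $n_0=1$ and $m/\sqrt p\le m\sigma\le p^{-c}$. The plain sweeps lead into $\mathcal N_0$. On $\mathcal N_0$, the bound (5) with $n\preceq m$ gives $\hat\theta=o(1)$. All later iterates therefore stay in $\mathcal N_0$.

Let a corrected sweep map $\zeta=(z,\mathcal S)$ to $(z',\mathcal S')$. Let $(h,d_S)$ and $(h',d_S')$ be their distances from $\hat\zeta$. Put $n=\max(1,h,d_S)$ and $\bar n=n+h'+1$.

The labels $z'$ maximize $\sum_v[s_v(\cdot\,;\zeta)+\hat\theta_v(\cdot)]$. Compare them with $\hat z$, using (4) and (5) at the base point $\zeta$. This gives
$$F(z',\mathcal S)\ge F(\hat z,\mathcal S)-\tilde O(\sigma\bar n^2).$$
Now expand both sides at the base point $\hat\zeta$. The term $\Phi(\mathcal S)$ cancels, so (6) and Lemma 3 give $h'^2/m\preceq\sigma\bar n^2$. Since $m\sigma\le p^{-c}$, we conclude that $h'\le p^{-c}n$.

The new core maximizes $L(z_1(\zeta),z',\cdot)$. Hence, by (3),
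$$F(z',\mathcal S')\ge F(z',\hat{\mathcal S})-R\big(\zeta,(z',\hat{\mathcal S})\big)\ge F(z',\hat{\mathcal S})-p^{-c}n .$$
Expanding at $\hat\zeta$ also gives $F(z',\mathcal S')-F(z',\hat{\mathcal S})\le-c\,d_S'+p^{-c}n$. Therefore $d_S'\le p^{-c}n$. After $O(1)$ sweeps, $n=1$ and $z=\hat z$, and both equalities persist.

From then on, (2) gives $u_i\preceq\sqrt{d_S/p}$ for every row. By Lemma 3, $z_1(\zeta)$ differs from $\hat z_1$ in $N\preceq\rho\sqrt{pd_S}$ rows. By Lemma 1, every block sum within a row is $\tilde O(p^{(K-1)/2})$. Thus $d_S'\preceq N^2/p\preceq\rho^2d_S$. After $O(1)$ further sweeps $N<1$, so the iterate equals the MLE and stays there. □

**Remark 2.** Suppose that, for each mode $k$, averaging $\mathcal S_0$ over all modes except $k$ and one other, with the limiting cluster proportions as weights, leaves distinct mode-$k$ slices. This always holds for $K=2$, and it holds for Lebesgue-almost every $\mathcal S_0$ when $K\ge3$.

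The corresponding normalized marginal of $\mathcal Y$ is a matrix block model with unit noise and squared separation $\asymp\log p$. Its rank-$r_k$ truncated SVD has squared error $O(p)$. A constant-factor $k$-means approximation then makes $O(p/\log p)$ errors, by the counting argument in Lemma 2(c). For these cores, Theorem 1 computes the MLE in polynomial time from the data alone.

**Remark 3.** The error bounds of Wang and Zeng (2019) and Hu (n.d.) concern the global optimum, which the alternating algorithm of Wang and Zeng is not guaranteed to find. Han et al. (2022a) show that high-order Lloyd iterations recover the true labels at sufficiently high signal. Lu and Zhou (2016) and Gao and Zhang (2022) show that related iterations attain optimal error rates, which does not identify their output with the MLE. The optimality certificates of Bandeira (2016) work in the exact recovery regime. In sparse graphs, Coja-Oghlan (2006) finds optimal bisections that may differ from the planted one, using the fact that the undecided vertices form small components. In the TBM, nodes of different modes interact densely.

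Theorem 1 does not need exact recovery. If $a_1<1$, Lemma 2(a) and a binomial count of oracle errors show that the MLE misclassifies $p^{1-a_1+o(1)}$ rows. When $a_2\ge3/4$, the theorem allows every $a_1>0$.

## 4 MLE computation below the threshold

We show that polynomially many contractions are necessary when $\kappa>0$. We first treat an abstract problem.

A *bilinear problem* consists of a compact set $\Omega$, continuous maps $x,y$ from $\Omega$ to binary vectors of length at most $N$, and subspaces $A,B$ of codimension $\tilde O(T)$. Write $\tilde x=P_Ax$ and $\tilde y=P_By$, and assume $\|\tilde x\|\le b_1$ and $\|\tilde y\|\le b_2$ on $\Omega$. The objective is
$$H(\omega)=W(\omega)+\tau_1\alpha(\omega)\langle g,\tilde x\rangle+\tau_2\beta(\omega)\langle g',\tilde y\rangle+p^{-1/2}\gamma(\omega)\langle\tilde x,\boldsymbol J\tilde y\rangle .$$
The functions $W,\alpha,\beta,\gamma$ are continuous, with $W$ arbitrary and $\alpha,\beta,\gamma\simeq1$. The arrays $g,g',\boldsymbol J$ are independent and standard Gaussian. We assume $1\le N,T\lesssim p$, and all positive parameters lie between $p^{-C}$ and $p^C$. An algorithm knows everything except $\boldsymbol J$, which it may multiply by adaptively chosen vectors on either side.

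We use two elementary facts.

* *Counting.* Any ball of radius $1/4$ contains at most $e^{\tilde O(T)}$ values of $\tilde x$, and likewise of $\tilde y$. Indeed, the corresponding binary vectors are $1/2$-separated after projection on $A^\perp$ and have norm at most $\sqrt N$.
* *Conditioning.* Let $A'\subset A$ and $B'\subset B$ be the orthogonal complements of the left and right queries made so far. Given the transcript, $P_{A'}\boldsymbol JP_{B'}$ is standard Gaussian and the rest of $P_A\boldsymbol JP_B$ is known. This follows by induction on the queries.

**Lemma 7** (Sensitivity forces interaction)**.** Fix $\bar b>0$. Let $t=\Lambda\tau_1\sqrt p/\bar b^2$, where $\Lambda=100\sup_\Omega\alpha/\gamma$, and suppose $tb_2\preceq1$. W.h.p. every maximizer of $H$ with $\|\tilde y\|\ge\bar b$ satisfies
$$\langle g,\tilde x\rangle\le t\langle\tilde x,\boldsymbol J\tilde y\rangle+\tilde O(\sqrt T\,b_1).$$

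*Proof of Lemma 7.* If $\|\tilde x\|<b_1/p^2$, the claim follows from $\|g\|,\|\boldsymbol J\|\lesssim\sqrt p$. Divide the other configurations with $\|\tilde y\|\ge\bar b$ into polynomially many classes, on each of which $\alpha$, $\gamma$ and $\|\tilde x\|$ vary by at most $p^{-C'}$. Call a quantity negligible if it is below any prescribed power of $p$ once $C'$ is large.

Condition on $g'$ and put $G=(g,\boldsymbol J)$. The coefficient of $G$ in $H$ is $f(\omega)=(\tau_1\alpha\tilde x,\ p^{-1/2}\gamma\,\tilde x\otimes\tilde y)$. Define
$$Z(\omega)=\frac{\sqrt T}{b_1}\,(-\tilde x,\ t\,\tilde x\otimes\tilde y),\qquad\text{so that }\|Z\|^2\preceq T .$$
Fix a class. Let $\mathcal K_Z$ be the set of $G$ for which some maximizer lies in this class and has the value $Z$. We claim that each point lies in at most $e^{\tilde O(T)}$ of the translates $\mathcal K_Z+Z$.

Suppose $G+Z(\omega)=G'+Z(\omega')$, where $\omega,\omega'$ are the respective maximizers. Optimality gives $\langle G-G',f(\omega)-f(\omega')\rangle\ge0$. By the choice of $t$, this implies
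$$\|\tilde x\otimes\tilde y-\tilde x'\otimes\tilde y'\|^2\le\frac{\bar b^2}{100}\|\tilde x-\tilde x'\|^2+\text{negligible}.$$
The left side is at least $\bar b^2\|\tilde x\|^2\sin^2\varphi$, where $\varphi$ is the angle between $\tilde x$ and $\tilde x'$. If $\varphi\le3\pi/4$, then $\|\tilde x-\tilde x'\|\le3\|\tilde x\|\sin\varphi$ up to a negligible term. In that case $\tilde x-\tilde x'$ is negligible, and hence so is $\tilde y-\tilde y'$.

All vectors at angle greater than $3\pi/4$ from a fixed one are within $\pi/2$ of each other. The configurations in question therefore form at most two groups of negligible diameter. The counting fact proves the claim.

Comparing Gaussian densities at $G$ and $G+Z$ gives
$$\mathbb P\big(G\in\mathcal K_Z,\ -\langle G,Z\rangle\ge s+\|Z\|^2/2\big)\le e^{-s}\,\mathbb P(G\in\mathcal K_Z+Z).$$
Sum over $Z$ and over the classes, and take $s=\tilde O(T)$ large enough. W.h.p. $-\langle G,Z\rangle\le\tilde O(T)$, which is the assertion. □

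Given $\chi_1,\chi_2>0$, call an output *good* if it maximizes $H$ and satisfies
$$\langle g,\tilde x\rangle\simeq\chi_1\tau_1,\qquad\langle g',\tilde y\rangle\simeq\chi_2\tau_2 .$$

**Lemma 8** (Sensitive maximizers need many queries)**.** Suppose
$$\chi_k\tau_k\ge p^\eta\sqrt T\,b_k\quad(k=1,2),\qquad \chi_1\chi_2/p\ge p^{6\eta}T^{3/2}\sqrt N.\tag{10}$$
Then an algorithm with $\tilde O(T)$ queries gives a good output with probability $o(1)$, uniformly over the problem and the algorithm.

*Proof of Lemma 8.* Put $e=\max_kb_k^2/\chi_k$. At a cost of $o(1)$ in success probability, we will pass to a random bilinear problem that satisfies (10) and has $e$ reduced by a factor $p^\eta$. After $O(1)$ rounds, $b_1\le1/4$. The counting fact then gives $\max_\Omega\langle g,\tilde x\rangle\le\tilde O(\sqrt T\,b_1)$ w.h.p., so no output can be good. It remains to describe one round.

*Step 1: perturbed runs.* Let $\tau_k'=p^\eta\sqrt T\,b_k/\chi_k\le\tau_k$. Write
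$$\tau_1g=\sqrt{\tau_1^2-\tau_1'^2}\;g_0+\tau_1'w$$
with independent standard Gaussians, and split $g'$ in the same way. Let $H_0$ be $H$ without the terms in $w,w'$. A *run* draws fresh $w,w'$ and fresh random bits, and executes the algorithm. It then makes one more query to evaluate its output.

The vector $w-(\tau_1'/\tau_1)g$ is independent of the output. So, outside probability $p^{-10}$, a good output has $\langle w,\tilde x\rangle\simeq\chi_1\tau_1'$, and similarly for $y$. This remains true if $A$ is reduced by $\tilde O(T)$ dimensions chosen independently of $w$, because the inner product changes by only $\tilde O(\sqrt T\,b_1)$.

Compare a good output $\omega$ with a maximizer of $H_0$, which is independent of $w,w'$. This gives
$$H_0(\omega)\ge\max H_0-\ell,\qquad\text{where }\ell=p^{3\eta}Te.\tag{11}$$

*Step 2: scaled runs.* Let $M=\lceil\log p\rceil$. Make $M$ runs, and let $\bar H$ be the best value of $H_0$ found. Then make $M$ *scaled* runs as follows. Before the $j$th, let $A_j,B_j$ be the unqueried subspaces, and put
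$$\boldsymbol J_j=P_{A_j}\boldsymbol JP_{B_j},\qquad Q_j(\omega)=p^{-1/2}\gamma\langle x,\boldsymbol J_jy\rangle,\qquad\delta=p^{-\eta}/\sqrt{NT}.$$
Answer the queries of this run as if $\boldsymbol J_j$ were $\boldsymbol J_j/(1+\delta)$. Each answer needs one true query.

Let $I_j$ be the event that the output has true value $H_0>\bar H+\ell$. For an ordinary run made at this moment instead, let $E_j$ be the event that its output has $H_0\ge\bar H-\ell$ and $Q_j\ge3\ell/\delta$.

Each answer reveals at most $N$ new Gaussian coordinates. By the chain rule for relative entropy, the scaled and ordinary transcripts are within total variation distance $\tilde O(p^{-\eta})$. In a scaled run, the true value of $H_0$ exceeds its apparent value by $\delta$ times the apparent $Q_j$. Hence
$$\mathbb P(I_j\mid\text{past})\ge\mathbb P(E_j\mid\text{past})-\tilde O(p^{-\eta}).$$
The events "$I_j$ occurs and no earlier $I_i$ does" are disjoint. So for some deterministic $j$,
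$$\mathbb P(E_j\text{ occurs and no earlier }I_i\text{ does})\le1/M+o(1).$$

Stop at this $j$ and make the ordinary run. Given $(g_0,g_0',\boldsymbol J)$, ordinary runs are i.i.d. The probability that this run is good while none of the first $M$ is good is thus at most $1/M$. If one of the first $M$ is good, (11) excludes every $I_i$. Applying (11) to the last run as well, we get
$$\mathbb P(\text{the last run is good and }Q_j\ge3\ell/\delta)=o(1).\tag{12}$$

*Step 3: the new problem.* Condition on the past and on the components of $w,w'$ outside $A_j,B_j$. The last run now faces a bilinear problem with subspaces $A_j,B_j$ and strengths $\tau_k'$. By Step 1, a good output is w.h.p. good for this problem too.

Put $\bar b_k^2=p^{-\eta}\chi_ke$, and apply Lemma 7 to the new problem with $\bar b=\bar b_2$. Its hypothesis holds, since $tb_2\preceq p^{2\eta}\sqrt{Tp/(\chi_1\chi_2)}\le1$. A good output with $\|P_{B_j}y\|\ge\bar b_2$ would have
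$$Q_j\succeq\chi_1\bar b_2^2/p\ge p^{5\eta}T^{3/2}\sqrt N\,e\gg3\ell/\delta .$$
The same holds with $x$ and $y$ exchanged. By (12), we may restrict $\Omega$ so that the new norm bounds are $\min(b_k,\bar b_k)$. Condition (10) still holds, and $e$ has dropped by $p^\eta$. □

We return to the TBM. Assume $\kappa>0$, $r_1=r_2=2$, and that for some labels $\boldsymbol b$ of modes $3,\dots,K$ (absent if $K=2$),
$$\mathcal S_0(1,1,\boldsymbol b)-\mathcal S_0(1,2,\boldsymbol b)-\mathcal S_0(2,1,\boldsymbol b)+\mathcal S_0(2,2,\boldsymbol b)\ne0.\tag{13}$$
Since $a_1\le a_2$, we have $p^{2\kappa/3}\le n_*\le p\rho^2$.

For $k=1,2$, let $I_k$ be the true cluster 1 of mode $k$, and let $e_k$ be the unit slice along $\boldsymbol C_2^*-\boldsymbol C_1^*$. Let $x(\omega)$ and $y(\omega)$ indicate the nodes of $I_1$ and $I_2$ that $\omega$ labels 2. Let $\boldsymbol u$ be the normalized indicator of the true block $\boldsymbol b$.

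For zero-sum vectors $f$ on $I_1$ and $f'$ on $I_2$, the tensors $f\otimes e_1$, $f'\otimes e_2$ and $f\otimes f'\otimes\boldsymbol u$, with factors placed in their own modes, span three orthogonal subspaces. Let $\xi,\xi',\boldsymbol J$ be the corresponding components of $\mathcal E$. On the set $\Omega$ of Section 2,
$$L(\omega)=W(\omega)+\alpha\langle\xi,x\rangle+\beta\langle\xi',y\rangle+p^{-1/2}\gamma\langle x,\boldsymbol Jy\rangle,\tag{14}$$
where $W$ is independent of these components. Here $\alpha=\langle\boldsymbol C_2(\omega)-\boldsymbol C_1(\omega),e_1\rangle$, and $\beta$ is its analogue in mode 2. Both are $\asymp\sqrt{\log p}$. By (13), so is $\gamma$, after a choice of sign for $\boldsymbol u$. If everything except $\boldsymbol J$ is known, one product with $\boldsymbol J$ simulates any contraction.

For $n_0\le n\le p^{1-\eta}$, put
$$\lambda(n)=\rho\sqrt{pn},\qquad\tau_1(n)=\frac{\min\big(\lambda(n),\sqrt{n\lambda(n)}\big)}{p\rho},\qquad\tau_2(n)=p^{-\eta/2}\min(1,n/m).$$
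Checking the cases $\lambda\ge n$ and $\lambda<n$ gives
$$\tau_1\le\sqrt{n/p},\qquad\tau_1\,(\lambda+n)\lesssim n\,\varepsilon(n),\qquad(p\rho\,\tau_1)^2\gtrsim n_*(\lambda+n).\tag{15}$$

Realize $\xi,\xi'$ as the values at time 1 of independent Brownian motions. Let $\tau_1w$ and $\tau_2w'$ be their increments over the final intervals of lengths $\tau_1^2$ and $\tau_2^2$. An *$n$-copy* of the data resamples these two increments. Let $\hat x,\hat y$ belong to the MLE of the data, and $x^\circ,y^\circ$ to the MLE of the copy.

**Lemma 9** (Sensitivity of the MLE on a small set)**.** For an $n_0$-copy, with $\tau_k=\tau_k(n_0)$, w.h.p.:

(a) $\|\hat x-x^\circ\|^2\preceq\lambda(n_0)+n_0$ and $\|\hat y-y^\circ\|^2\preceq n_0$.

(b) $\langle w,\hat x-x^\circ\rangle\simeq p\rho\,\tau_1$ and $\langle w',\hat y-y^\circ\rangle\simeq m\,\tau_2$.

(c) Let $U_k$ contain the $\lceil p^{3\eta}\lambda(n_*)\rceil$ nodes of mode $k$ with the smallest margins in the copy at its MLE. Then (b) remains true when the sums are restricted to $U_1$ and $U_2$.

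*Proof of Lemma 9.* (a) Consider an $n$-copy for any $n\in[n_0,p^{1-\eta}]$. Let $d$ be the distance between the two values of $\hat\zeta$, and put $\bar d=\max(d,n)$.

Resampling changes the row scores on $\mathcal N$ by $\tilde O(\tau_1+\tau_2m/p)\preceq\sqrt{n/p}$. Here we use that $\xi'$ has zero sum. By (2) and Lemma 3, the two MLEs differ in $\tilde O(\lambda(\bar d)+\bar d)$ rows. Their values of $\alpha$ and $\beta$ therefore differ by $\tilde O(\sqrt{\bar d/p})$.

By (14) and the optimality of each MLE, the loss from using either MLE on the other data set is
$$\preceq\tau_1\big(\lambda(\bar d)+\bar d\big)+\tau_2\big(\bar d+m\sqrt{\bar d/p}\big)\le p^{-c}\,\bar d\,\min(1,n/m),\tag{16}$$
where we used (1) and (15). Now (7) forces $d<2n$. So the MLEs differ in $\tilde O(\lambda(n)+n)$ rows and $\tilde O(\min(n,m))$ outer nodes.

(b) By Gaussian tails and independence within a mode, $p^{1-a_k+o(1)}$ nodes of $I_k$ have oracle scores favoring label 2 by more than 4. By Lemma 2(a), the MLE misclassifies all but a polynomially small fraction of them. Every misclassified node of $I_k$ that is not exceptional has its coordinate of $\xi$ or $\xi'$ at least 1. Hence $\langle\xi,\hat x\rangle\simeq p\rho$ and $\langle\xi',\hat y\rangle\simeq m$.

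Choose $O(1)$ levels $p^{1-\eta}=n^{(1)}>n^{(2)}>\dots>n_0$, with consecutive ratios at most $p^\eta$. Let $\tau^l,w^l,x^l$ denote $\tau_1,w,x^\circ$ at level $l$. Set $n^{(0)}=p$, $\tau^0=1$, $w^0=\xi$ and $x^0=0$.

The Gaussian vector $w^{l+1}-(\tau^{l+1}/\tau^l)w^l$ is independent of $\hat x-x^l$. Also, $w^{l+1}$ is independent of $x^l-x^{l+1}$. By the proof of (a),
$$\frac{\langle w^{l+1},\hat x-x^{l+1}\rangle}{\tau^{l+1}}-\frac{\langle w^l,\hat x-x^l\rangle}{\tau^l}\preceq\frac{\sqrt{\lambda(n^{(l)})+n^{(l)}}}{\tau^{l+1}}\preceq p\rho\,\frac{p^\eta}{\sqrt{n_*}},$$
where the last step is (15). The same argument in mode 2 gives an error $\tilde O(mp^\eta/\sqrt{n_*})$. Summing over the levels proves (b).

(c) By Lemma 3, $U_1$ contains all rows with margin at most $p^\eta\sqrt{n_0/p}$. By (2), only $\tilde O(p^{-2\eta}n_0)$ other rows differ between the two MLEs.

Since $m\rho\le\lambda(n_*)$, the set $U_2$ contains all mode-2 nodes with margin at most $p^{2\eta}\rho$. By (4) and (16), the margins of the differing outer nodes sum to $\tilde O(n_0^2/m+n_0\rho)\preceq p^\eta n_0\rho$. So only $\tilde O(p^{-\eta}n_0)$ differing mode-2 nodes lie outside $U_2$.

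Both quantities in (b) are $\succeq p^{-\eta/2}n_0$, and the coordinates of $w,w'$ are $\tilde O(1)$. The omitted terms are therefore negligible. □

**Theorem 2** (Polynomial lower bound below the line)**.** Consider the TBM of Section 1 with $2a_1+4a_2<3$, $r_1=r_2=2$ and (13). Fix $\nu>0$. Any randomized algorithm that makes at most
$$p^{(3-2a_1-4a_2)/12-\nu}$$
adaptive contractions of $\mathcal Y$ outputs the MLE partitions with probability tending to 0. This holds even if the algorithm knows all true parameters and has unlimited computing power.

*Proof of Theorem 2.* We may assume $T=p^{\kappa/6-\nu}\ge1$. With $O(1)$ extra contractions, the algorithm also obtains the block means and margins of its output. Reveal all randomness except $\boldsymbol J$ and the final increments $w,w'$ at level $n_0$.

Run the algorithm on $M$ conditionally independent $n_0$-copies. Here $M\le\log p$ tends to infinity slowly enough that Lemma 9 holds for all of them w.h.p. By exchangeability, the probability that the algorithm succeeds on the data but on no copy is at most $1/M$.

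Let $U_k$ be the union of the sets in Lemma 9(c), computed from the $M$ outputs. Let $A$ consist of the zero-sum vectors supported on $U_1\cap I_1$ that are orthogonal to all left queries and to the $M$ output vectors $x$. Define $B$ in the same way in mode 2. These subspaces are independent of $w,w'$ and have codimension $\tilde O(T)$ within their supports.

Condition on everything except $P_Aw$, $P_Bw'$ and $P_A\boldsymbol JP_B$. Then (14) is a bilinear problem with $N\preceq p^{3\eta}\lambda(n_*)$. Restrict $\Omega$ by norm bounds
$$b_1^2\simeq p^\eta\lambda(n_*),\qquad b_2^2\simeq n_0,$$
and take $\chi_1=p\rho$ and $\chi_2=m$.

Suppose the algorithm succeeded on some copy. Then $P_Ax^\circ=0$ and $P_By^\circ=0$, so the MLE of the data obeys the norm bounds by Lemma 9(a). Also,
$$\chi_k\tau_k/b_k\succeq p^{-\eta/2}\sqrt{n_*}\ge p^{2\eta}\sqrt T .$$
Projecting on $A$ and $B$ changes the sums in Lemma 9(c) by only $\tilde O(\sqrt T\,b_k)$. The MLE of the data is therefore a good output.

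The last display gives the first part of (10). For the second part,
$$\frac{(\chi_1\chi_2/p)^2}{\lambda(n_*)}=\frac{(m\rho)^2}{\rho\sqrt{pn_*}}=\frac{p^\kappa}{\sqrt{n_*}}\ge p^{\kappa/2}=p^{3\nu}T^3,$$
which suffices for $\eta<\nu/6$. By Lemma 8, the algorithm succeeds on both the data and some copy with probability $o(1)$. This proves the theorem. □

**Remark 4.** The line has a simple interpretation. Relabeling one mode-2 node moves every row score by about $p^{-1/2}$, which relabels about $\rho\sqrt p$ rows. These rows push back coherently on the original node, by about $\rho$. This is a reaction term as in Thouless et al. (1977), and $\hat\theta$ accounts for it. The same rows push on every other mode-2 node with random signs, by about $\sigma$, which relabels about $m\sigma=p^{\kappa/2}$ of those nodes. The cascade dies out when $\kappa<0$ and grows when $\kappa>0$.

In the proof, Gaussian conditioning on adaptive queries follows Bolthausen (2014) and Simchowitz et al. (2018). The latter prove logarithmic query lower bounds for PCA at fixed signal strength. Rescaling the noise to force fluctuations is an idea of Chatterjee (2019). Lemma 8 applies it to the transcript of the algorithm, where a much larger rescaling goes undetected.

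**Remark 5.** Theorem 2 is a lower bound on contractions. It does not bound the running time of algorithms with unrestricted access to $\mathcal Y$. We do not treat the critical line $\kappa=0$, lower bounds with more than two clusters in modes 1 and 2, or the degree-corrected model.

## References

Bandeira, A. S. (2016). A note on probably certifiably correct algorithms. *Comptes Rendus Mathématique*, 354(3):329–333.

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4):855–881.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325(1):333–366.

Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *The Annals of Probability*, 47(4):2140–2171.

Coja-Oghlan, A. (2006). A spectral heuristic for bisecting random graphs. *Random Structures & Algorithms*, 29(3):351–398.

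Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. In *Symposium on Theory of Computing*, pages 117–126.

Gao, C. and Zhang, A. Y. (2022). Iterative algorithm for discrete structure recovery. *The Annals of Statistics*, 50(2):1066–1094.

Han, R., Luo, Y., Wang, M., and Zhang, A. R. (2022a). Exact clustering in tensor block model: Statistical optimality and computational limit. *Journal of the Royal Statistical Society, Series B*, 84(5):1666–1698.

Han, R., Willett, R., and Zhang, A. R. (2022b). An optimal statistical and computational framework for generalized tensor estimation. *The Annals of Statistics*, 50(1):1–29.

Hu, J. (n.d.). (Polynomial) MLE error in dTBM and TBM. Research note.

Lu, Y. and Zhou, H. H. (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

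Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica*, 7(1):105–113.

Simchowitz, M., El Alaoui, A., and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *Symposium on Theory of Computing*, pages 1249–1259.

Thouless, D. J., Anderson, P. W., and Palmer, R. G. (1977). Solution of 'Solvable model of a spin glass'. *Philosophical Magazine*, 35(3):593–601.

Wang, M. and Zeng, Y. (2019). Multiway clustering via tensor block models. In *Advances in Neural Information Processing Systems*, pages 713–723.
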